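# An Exact Benamou–Brenier Formula for Generalized Gromov–Wasserstein Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic-form optimal transport (QOT), which includes Gromov–Wasserstein optimal transport (GW-OT), assigns costs to pairs of particles. For convex Lagrangians, Ying, Zeng, Zhou and Zhang recently placed the static QOT cost between two fluid formulations on the two-particle space: an unconstrained Benamou–Brenier (BB) form, and a compatible form whose endpoint coupling must be a tensor square. We prove that the compatible form equals the static cost. This holds in every dimension, without convexity, and with velocity fields that are smooth at all intermediate times. We then determine what is lost by dropping the constraint. For the dynamic fusion of OT and GW-OT with weight $\lambda>0$, the static cost is at most $1+2\lambda$ times the unconstrained form, and this constant is optimal. For densities in dimension at least two, the two agree only when the target is a translated dilation of the source. Finally, a symmetric, uniformly elliptic $C^1$ quadratic Lagrangian makes the unconstrained form exact for all marginals if and only if it has no interaction.

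## 1 Introduction

The formula of Benamou & Brenier (2000) identifies the optimal transport (OT) cost with the least kinetic energy of a fluid. It allows a matching between two snapshots to be replaced by a velocity field, which flow matching can learn (Lipman et al., 2023; Tong et al., 2024).

When the internal geometry of the snapshots matters, the cost depends on two matched particles at once. This leads to GW-OT (Mémoli, 2011) and, more generally, to QOT (Wang & Zhang, 2025). The objective is then linear in $\gamma\otimes\gamma$ and no longer linear in the coupling $\gamma$.

Ying et al. (2026) built a dynamic theory of QOT from the action of a travelling pair. For Lagrangians convex in the velocity, their Theorem 4.1 and Appendix F give

$$\mathrm{QOT}_C\ \ge\ \mathrm{QOT}_S=\mathrm{QOT}_D\ \ge\ \mathrm{QOT}_{BB}. \tag{1}$$

Here $\mathrm{QOT}_S$ is the static cost, and $\mathrm{QOT}_D$ uses paths conditioned on their endpoints. Only the compatible form $\mathrm{QOT}_C$ and the unconstrained form $\mathrm{QOT}_{BB}$ use a single velocity field, and (1) identifies neither with the static cost. The obstacle is that averaging the velocities of crossing paths changes the endpoint coupling. For this reason, their Appendix F.2 concludes that $\mathrm{QOT}_C\le\mathrm{QOT}_S$ cannot be proved and that (1) is the best available result.

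We remove this obstacle by perturbing the paths, with their endpoints fixed, until there is nothing to average. Our contributions are the following.

- We prove $\mathrm{QOT}_S=\mathrm{QOT}_D=\mathrm{QOT}_C$ without convexity and with smooth flows (Theorem 4.1). The main tool is a converse to the superposition principle that preserves the endpoint coupling exactly (Theorem 5.1).
- For the dynamic fusion of OT and GW-OT, we reverse the last inequality of (1) with the optimal constant $1+2\lambda$ (Theorem 4.2). We also find all its equality cases among densities in dimension $d\ge2$ (Theorem 4.3).
- For Riemannian Lagrangians, we show that the compatibility constraint can be dropped only when QOT reduces to ordinary OT (Theorem 4.4).

## 2 Related works

**Dynamic formulations of structure-aware transport.** The closest work is Ying et al. (2026), from which we take the four forms in (1), the fusion Lagrangian and its explicit path action. Zhang et al. (2024) give a dynamic description of the intrinsic inner-product GW metric. Meugang Toukam et al. (2026) prove a static–dynamic equivalence for the Procrustes–Wasserstein distance. These two works concern different objectives.

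**Transport with interacting paths.** Cabrera (2021), Cavagnari et al. (2022) and Gladbach & Kepka (2024) study interacting paths and mean-field actions, and the latter two derive Eulerian formulations. In those models each particle has one trajectory, shared by all its interactions. The trajectory of a member of a travelling pair depends on its partner, and only the endpoint law must factorize.

**Approximation by smooth flows.** Shnirelman (1994) approximates generalized incompressible flows by smooth ones in dimension at least three. Brenier & Gangbo (2003) approximate maps by diffeomorphisms in $L^p$. Duprez et al. (2019; 2020) steer one measure approximately to another with Lipschitz fields, and exactly with Borel fields. Our Lemma A.1 adapts their device of concentrating grid cells and moving them along disjoint paths; see also Ruiz-Balet & Zuazua (2023). Here we need strong approximation of the particle velocities together with an exactly prescribed joint law of the endpoints.

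## 3 Preliminaries

We work on $\mathcal X=\mathbb R^d$. Fix $1<p<\infty$ and $\mu_0,\mu_1\in\mathcal P_p(\mathbb R^d)$, the probability measures with finite $p$-th moment. Their couplings form $\Pi(\mu_0,\mu_1)$, and $\mathcal W_p$ is the Wasserstein distance for the cost $|x-x'|^p$. A pair is written $w=(x,y)\in\mathbb R^n$, with $n=2d$. We regard $\gamma\otimes\gamma$ as the law of $(w_0,w_1)=((x_0,y_0),(x_1,y_1))$ when $(x_0,x_1)$ and $(y_0,y_1)$ are independent with law $\gamma$.

**Path action.** Throughout, the Lagrangian satisfies

$$\mathcal L\text{ is upper semicontinuous},\qquad 0\le\mathcal L(t,w,v)\le C(1+|w|^p+|v|^p). \tag{H}$$

Let $\Omega=W^{1,p}([0,1];\mathbb R^n)$, with norm $\|\omega\|=|\omega_0|+\|\dot\omega\|_{L^p}$. Set

$$\mathcal J(\omega)=\int_0^1\mathcal L(t,\omega_t,\dot\omega_t)\,dt,\qquad \mathcal A(w_0,w_1)=\inf\{\mathcal J(\omega):\omega\in\Omega,\ \omega_0=w_0,\ \omega_1=w_1\}.$$

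The *endpoint law* of $\eta\in\mathcal P_p(\Omega)$ is the law of $(\omega_0,\omega_1)$ under $\eta$.

**Static and dynamic forms.** These are

$$\mathrm{QOT}_S=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\int\mathcal A\,d(\gamma\otimes\gamma),\qquad \mathrm{QOT}_D=\inf_\eta\int\mathcal J\,d\eta,$$

where $\eta\in\mathcal P_p(\Omega)$ has endpoint law $\gamma\otimes\gamma$ for some $\gamma\in\Pi(\mu_0,\mu_1)$. Conditioning $\eta$ on the endpoints gives the conditional paths of Ying et al. (2026).

**BB-forms.** A *flow* $(\pi,u)$ consists of a weakly continuous curve $(\pi_t)_{t\in[0,1]}$ in $\mathcal P_p(\mathbb R^n)$ and a Borel field $u$ such that

$$\partial_t\pi_t+\nabla\cdot(\pi_tu_t)=0\ \text{ in distributions},\qquad \int_0^1\!\!\int|u_t|^p\,d\pi_t\,dt<\infty.$$

Its action is $\mathcal E(\pi,u)=\int_0^1\!\int\mathcal L(t,w,u_t(w))\,d\pi_t\,dt$.

By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), every flow is *represented* by some $\eta\in\mathcal P_p(\Omega)$. This means that $\omega_t$ has law $\pi_t$ for all $t$, and that $\eta$-almost every path solves $\dot\omega_t=u_t(\omega_t)$ for a.e. $t$. If $P$ is the endpoint law of $\eta$, then

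$$\mathcal E(\pi,u)=\int\mathcal J\,d\eta\ \ge\ \int\mathcal A\,dP. \tag{2}$$

The unconstrained form $\mathrm{QOT}_{BB}$ is the infimum of $\mathcal E$ over flows from $\mu_0\otimes\mu_0$ to $\mu_1\otimes\mu_1$. The compatible form $\mathrm{QOT}_C$ also requires a representing measure with endpoint law $\gamma\otimes\gamma$ for some $\gamma\in\Pi(\mu_0,\mu_1)$.

**Dynamic fusion of OT and GW-OT.** Put $c=(x+y)/2$, $q=x-y$ and $r=|q|$. With $p=2$ and $\lambda\ge0$, consider

$$\mathcal L=\tfrac12|\dot x|^2+\tfrac12|\dot y|^2+\lambda\Phi(q,\dot q). \tag{3}$$

The *fusion Lagrangian* has $\Phi=(q\cdot\dot q)^2/|q|^2$. At $q=0$ we set $\Phi=|\dot q|^2$, so that (H) holds. Along every path, $\Phi=\dot r^2$ almost everywhere, since $\dot q=0$ a.e. on $\{q=0\}$.

Let $k=(1+4\lambda)^{-1/2}$, and let $\alpha\in[0,\pi]$ be the angle between $q_0$ and $q_1$. For $d\ge2$, Ying et al. (2026, Appendix A.3) compute

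$$\mathcal A=|c_1-c_0|^2+\frac1{4k^2}\big(r_0^2+r_1^2-2r_0r_1\cos k\alpha\big). \tag{4}$$

Indeed, with $e=q/r$ we have $\mathcal L=|\dot c|^2+(4k^2)^{-1}(\dot r^2+k^2r^2|\dot e|^2)$. Thus (4) is the distance formula for the Euclidean cone over a sphere of radius $k$ (Burago et al., 2001, §3.6), and it holds for all endpoints.

## 4 Benamou–Brenier forms of QOT

We treat the compatible form first and then measure the effect of removing its constraint. The proofs are in Appendix A.

### 4.1 The compatible form

**Classical flows.** Call a flow *classical* if $u$ and the density of $\pi$ are $C^\infty$ on $(0,1)\times\mathbb R^n$, with compact support in every slab $[a,b]\times\mathbb R^n$, $0<a<b<1$. An integral curve of such a field is determined by its position at time $1/2$. A classical flow therefore has exactly one representing measure, and hence a well-defined endpoint law. Let $\mathrm{QOT}_C^\infty$ be the compatible form restricted to classical flows.

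**Theorem 4.1.** *Assume (H), and let $d\ge1$ and $\mu_0,\mu_1\in\mathcal P_p(\mathbb R^d)$. For every $P\in\Pi(\mu_0\otimes\mu_0,\mu_1\otimes\mu_1)$,*

$$\int\mathcal A\,dP=\inf\{\mathcal E(\pi,u):(\pi,u)\text{ is classical with endpoint law }P\}. \tag{5}$$

*Consequently,*

$$\mathrm{QOT}_S=\mathrm{QOT}_D=\mathrm{QOT}_C=\mathrm{QOT}_C^\infty\ \ge\ \mathrm{QOT}_{BB}=\inf_{P}\int\mathcal A\,dP. \tag{6}$$

No convexity or coercivity is assumed, and the marginals may have atoms. Since classical flows suffice, $\mathrm{QOT}_C$ has the same value whether compatibility is required of one representing measure or of all of them.

**GW-OT as a special case.** For $d\ge2$ and $\mathcal L=\dot r^2$, Jensen's inequality gives $\mathcal A\ge(r_1-r_0)^2$. Equality is reached by interpolating $r$ linearly while turning the direction of $q$. Writing $u=(u^1,u^2)$, we obtain

$$\inf_\gamma\int\big(|x_1-y_1|-|x_0-y_0|\big)^2d(\gamma\otimes\gamma)=\inf_{(\pi,u)}\int_0^1\!\!\int\Big|\frac{x-y}{|x-y|}\cdot(u^1_t-u^2_t)\Big|^2d\pi_t\,dt,$$

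where the right side runs over compatible classical flows.

### 4.2 The unconstrained form

**Size of the gap.** The inequality $\mathrm{QOT}_S\ge\mathrm{QOT}_{BB}$ has a sharp converse. Let $m_i$ be the mean of $\mu_i$.

**Theorem 4.2.** *Let $\mathcal L$ have the form (3), with $\Phi$ upper semicontinuous and $0\le\Phi(q,\dot q)\le|\dot q|^2$. For all $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$,*

$$\mathrm{QOT}_{BB}\ \le\ \mathrm{QOT}_S\ \le\ (1+2\lambda)\,\mathrm{QOT}_{BB}-2\lambda|m_1-m_0|^2.$$

*For the fusion Lagrangian, every $d\ge1$ and every $\lambda\ge0$, the supremum of $\mathrm{QOT}_S/\mathrm{QOT}_{BB}$ over distinct smooth compactly supported densities equals $1+2\lambda$.*

**Equality cases.** For densities, the gap vanishes in just one situation.

**Theorem 4.3.** *Consider the fusion Lagrangian with $\lambda>0$ and $d\ge2$. Let $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$ be absolutely continuous. Then $\mathrm{QOT}_S=\mathrm{QOT}_{BB}$ if and only if $\mu_1$ is the image of $\mu_0$ under $x\mapsto sx+b$ for some $s>0$ and $b\in\mathbb R^d$.*

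For example, the gap is positive for any two nondegenerate Gaussians whose covariances are not proportional. No regularity of the densities or connectedness of their supports is needed. The statement does not extend to discrete measures. If the atoms of a finitely supported measure are moved slightly, matching each pair to its nearest target is optimal for both problems.

**Other interactions.** The gap is not specific to the fusion Lagrangian. Call $\mathcal L$ *Riemannian* if it is invariant under exchanging the two particles and $\mathcal L=\dot w^{\mathsf T}G(w)\dot w$, where $G$ is a $C^1$ field of symmetric matrices with $C^{-1}I\preceq G\preceq CI$.

**Theorem 4.4.** *Let $d\ge1$ and let $\mathcal L$ be Riemannian. Then $\mathrm{QOT}_S=\mathrm{QOT}_{BB}$ for all $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$ if and only if*

$$\mathcal L=\dot x^{\mathsf T}g(x)\dot x+\dot y^{\mathsf T}g(y)\dot y$$

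*for some matrix field $g$ on $\mathbb R^d$.*

## 5 Coupling-preserving pair flows

This section states the approximation result behind Theorem 4.1 and relates it to flow matching. The proofs are again in Appendix A.

### 5.1 Realization theory

**Pair realization.** Any random path can be turned into a trajectory of a classical flow by a small perturbation that moves neither endpoint.

**Theorem 5.1.** *Let $n\ge2$, $\eta\in\mathcal P_p(\Omega)$ and $\varepsilon>0$. There are a classical flow on $\mathbb R^n$, represented by a measure $\tilde\eta$, and a coupling $(\omega,\tilde\omega)$ of $\eta$ and $\tilde\eta$ such that*

$$\tilde\omega_0=\omega_0\ \text{ and }\ \tilde\omega_1=\omega_1\ \text{ almost surely},\qquad \mathbb E\|\tilde\omega-\omega\|^p\le\varepsilon^p.$$

The endpoint law need not be induced by a map. Trajectories are disjoint for $0<t<1$, but they may share limits at $t=0$ and $t=1$. The theorem fails for $n=1$, where smooth flows preserve order. Since $n=2d$, this places no restriction on QOT.

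**Generation from the source.** If $\mu_0$ has no atoms, the flow can be obtained by solving an ordinary differential equation from time zero.

**Theorem 5.2.** *Assume (H) and let $\mu_0$ be atomless. Then $\mathrm{QOT}_S$ is the infimum of $\mathcal E(\pi,u)$ over flows with the following properties.*

1. *The field $u$ is $C^\infty$ on $[0,1)\times\mathbb R^n$, with compact support in $[0,b]\times\mathbb R^n$ for each $b<1$.*
2. *Its flow maps $\Psi_t$, with $\Psi_0=\mathrm{id}$, satisfy $\pi_t=(\Psi_t)_\#(\mu_0\otimes\mu_0)$ for $t<1$.*
3. *For some Borel map $T$ with $T_\#\mu_0=\mu_1$, we have $\lim_{t\uparrow1}\Psi_t(x,y)=(T(x),T(y))$ for $\mu_0\otimes\mu_0$-a.e. $(x,y)$.*

### 5.2 Consequences for flow matching

**Preserving the coupling.** Pair flow matching minimizes $\int_0^1\mathbb E|u_t(\omega_t)-\dot\omega_t|^2dt$ over $u$. The minimizer is $\mathbb E[\dot\omega_t\mid\omega_t]$, and its trajectories generally have a different endpoint law from the training paths (Liu et al., 2023). If the training paths are drawn from $\tilde\eta$ in Theorem 5.1, the minimum loss is zero and the classical field attains it. Every $\gamma\otimes\gamma$ thus survives marginalization for suitable conditional paths, at an arbitrarily small extra action.

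**A guarantee for unperturbed pairs.** Suppose that $\Phi$ in Theorem 4.2 is also convex in $\dot q$. By the Jensen argument of Ying et al. (2026), marginalizing optimal travelling pairs over an optimal coupling gives a pair flow of action at most $\mathrm{QOT}_S$. Theorem 4.2 shows that this flow is within a factor $1+2\lambda$ of the unconstrained optimum. After rescaling the spatial coordinates, their Mouse Brain and ARTISTA settings have $\lambda=10^{-4}$. In those settings the two optimal values differ by at most $0.02\%$.

## 6 Conclusion and discussion

Static QOT has an exact fluid formulation on the two-particle space once the endpoint law is required to be a tensor square. The requirement is necessary for every interacting Riemannian Lagrangian. For the fusion Lagrangian, removing it changes the value by a worst-case factor of exactly $1+2\lambda$.

Our results concern paths in all of $\mathbb R^d$ and Lagrangians of polynomial growth. We do not claim that the infimum in the compatible form is attained, and the derivatives of our fields may blow up near the endpoint times. It would be useful to quantify the extra action needed under a prescribed Lipschitz bound, since that bound affects how well a network can represent the field.

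## AI Use Disclosure

This paper, including its proofs, was written by an AI model.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16, 2003.
- D. Burago, Y. Burago, S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.
- R. Cabrera. An optimal transportation principle for interacting paths and congestion. arXiv:2109.01946, 2021.
- G. Cavagnari, S. Lisini, C. Orrieri, G. Savaré. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. *J. Differential Equations*, 2022. arXiv:2011.07117.
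- M. Duprez, M. Morancey, F. Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. *SIAM J. Control Optim.*, 2019. arXiv:1710.09287.
- M. Duprez, M. Morancey, F. Rossi. Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field. *J. Differential Equations*, 2020. arXiv:1810.06001.
- P. Gladbach, B. Kepka. Variational interacting particle systems and Vlasov equations. arXiv:2404.04350, 2024.
- Y.-H. Kim, R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* 12, 2010.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
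- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- K. Meugang Toukam, M. von Renesse, J. Storn. Dynamical optimal transport with $\mathfrak{so}(d)$-invariance: from theory to computation. arXiv:2607.16782, 2026.
- A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.
- D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review* 65, 2023.
- A. Shnirelman. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4, 1994.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- R. Wang, Z. Zhang. Quadratic-form optimal transport. arXiv:2501.04658, 2025.
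- J. Ying, Z. Zeng, P. Zhou, L. Zhang. Dynamic generalized Gromov-Wasserstein optimal transport. arXiv:2609.20008, 2026.
- Z. Zhang, Z. Goldfeld, K. Greenewald, Y. Mroueh, B. K. Sriperumbudur. Gradient flows and Riemannian structure in the Gromov-Wasserstein geometry. arXiv:2407.11800, 2024.

## A Proofs

We begin with Theorem 5.1, on which the other proofs depend. We use four standard facts.

**(F1)** An atomless Borel probability measure on $\mathbb R^m$ can be pushed by a Borel map to any Borel probability measure on a Polish space.

**(F2)** Let $f$ be upper semicontinuous on a separable Banach space, with $0\le f\le C(1+\|\cdot\|^p)$. Then $\eta\mapsto\int f\,d\eta$ is upper semicontinuous for $\mathcal W_p$. This follows by applying the portmanteau theorem to $C(1+\|\cdot\|^p)-f$.

**(F3)** Let $a\ge0$ be a continuous cost of at most quadratic growth, and let the marginals have finite second moments. A coupling is optimal if and only if its support is *$a$-cyclically monotone*: $\sum_ia(x_i,x_i')\le\sum_ia(x_{i+1},x_i')$ for every finite, cyclically indexed family $(x_i,x_i')$ in the support (Villani, 2009, Theorem 5.10).

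**(F4)** Between absolutely continuous $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$, the $\mathcal W_2$-optimal coupling is unique and is induced by $T=\nabla\psi$ with $\psi$ convex (Brenier, 1991). For $\mu_0$-a.e. $x$, the function $\psi$ is finite near $x$, and there is a symmetric positive definite matrix $J_x$ with

$$\sup_{\xi\in\partial\psi(x+h)}|\xi-T(x)-J_xh|=o(|h|).$$

The expansion is Alexandrov's theorem (Villani, 2009, Theorem 14.25). The invertibility of $J_x$ is in McCann (1997, Theorem 4.4).

### A.1 Proof of Theorem 5.1

The first lemma approximates prescribed particle velocities. The second iterates it to reach the terminal positions exactly. In both, $n\ge2$ and $\nu$ is any Borel probability measure on $\mathbb R^n$.

**Lemma A.1.** *Let $g\in L^p((a,b)\times\mathbb R^n,dt\otimes\nu;\mathbb R^n)$ and $\varepsilon>0$. There is $u\in C_c^\infty((a,b)\times\mathbb R^n;\mathbb R^n)$ whose flow maps, with $\Psi_a=\mathrm{id}$, satisfy $\|\partial_t\Psi-g\|_{L^p(dt\otimes\nu)}\le\varepsilon$.*

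*Proof.* By density we may assume that $g\in C_c^\infty((a,b)\times\mathbb R^n;\mathbb R^n)$. Choose $0<\tau<b-a$ with $g=0$ for $t\le a+\tau$, and let $h,\delta>0$ be small.

Take a cubic grid of side $h$ whose hyperplanes are $\nu$-null. This is possible because only countably many hyperplanes in each direction carry mass. Choose finitely many open grid cubes $Q_j$, with centers $c_j$, and closed nondegenerate subcubes $K_j\subset Q_j$ such that $\nu(\bigcup_jK_j)\ge1-\delta$.

*Disjoint guiding curves.* For $b_j\in K_j$, put

$$\beta_j(t)=b_j+\int_a^tg(s,c_j)\,ds.$$

If $\beta_i(t)=\beta_j(t)$ for some $t$ and some $i\ne j$, then $b_i-b_j$ lies on the smooth curve $t\mapsto\int_a^t(g(s,c_j)-g(s,c_i))\,ds$. This curve does not depend on the points $b_j$, and it is Lebesgue-null because $n\ge2$. We can therefore choose the $b_j$ so that no two guiding curves meet at the same time. By compactness there is $\rho>0$ with $|\beta_i(t)-\beta_j(t)|\ge4\rho$ for all $t\in[a,b]$ and $i\ne j$.

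*Compression.* Choose $\chi_j\in C_c^\infty(Q_j;[0,1])$ equal to $1$ on $K_j$. Choose $\sigma\in C_c^\infty(a,a+\tau)$ with $0\le\sigma\le2\sqrt n\,h/\tau$ and $\int\sigma=\sqrt{2n}\,h$. For $t\le a+\tau$, set

$$u_t(w)=-\sigma(t)\sum_j\chi_j(w)\frac{w-b_j}{\sqrt{|w-b_j|^2+\rho^2}}.$$

The speed is at most $2\sqrt n\,h/\tau$ everywhere, whatever the value of $\rho$. A point of $K_j$ moves along the segment toward $b_j$, so it stays in $K_j$. While its distance to $b_j$ is at least $\rho$, that distance decreases at rate at least $\sigma/\sqrt2$. The initial distance is at most $\sqrt n\,h$. Hence $\Psi_{a+\tau}(K_j)\subset\overline B(b_j,\rho)$.

*Translation.* Choose $\chi\in C_c^\infty(B(0,2);[0,1])$ equal to $1$ on $\overline B(0,1)$. For $t\ge a+\tau$, set

$$u_t(w)=\sum_j\chi\Big(\frac{w-\beta_j(t)}\rho\Big)\,g(t,c_j).$$

The summands have disjoint supports, so $|u|\le\sup|g|$ in this phase. Each ball $\overline B(\beta_j(t),\rho)$ is translated rigidly. Thus $\partial_t\Psi_t(w)=g(t,c_j)$ for $w\in K_j$.

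The two phases together define a smooth compactly supported field. On $\bigcup_jK_j$, the error $|\partial_t\Psi-g|$ is at most $\sqrt n\,h(2/\tau+\operatorname{Lip}g)$. Elsewhere it is at most $2\sqrt n\,h/\tau+2\sup|g|$. Therefore

$$\|\partial_t\Psi-g\|_{L^p(dt\otimes\nu)}\le(b-a)^{1/p}\Big(\sqrt n\,h\,(2/\tau+\operatorname{Lip}g)+2\delta^{1/p}\sup|g|\Big).$$

This is at most $\varepsilon$ for small $h$ and $\delta$. ∎

**Lemma A.2.** *Let $0\le a<1$, $\varepsilon>0$ and $F\in L^p(\nu;W^{1,p}([a,1];\mathbb R^n))$, with $F_a(w)=w$. There is a smooth field on $[a,1)\times\mathbb R^n$ that vanishes near $t=a$, has compact support in each slab $[a,b]\times\mathbb R^n$ with $b<1$, and whose flow maps satisfy*

$$\|\partial_t\Psi-\partial_tF\|_{L^p(dt\otimes\nu)}\le\varepsilon,\qquad \lim_{t\uparrow1}\Psi_t(w)=F_1(w)\quad\text{for $\nu$-a.e. }w.$$

*Proof.* For $j\ge0$ let $t_j=1-(1-a)2^{-j}$, $\tau_j=t_{j+1}-t_j$ and $\varepsilon_j=2^{-j}\varepsilon/6$. Suppose the field has been built up to time $t_j$. Put $D_j=\Psi_{t_j}-F_{t_j}\in L^p(\nu)$, so that $D_0=0$. Since $\Psi_{t_j}$ is a diffeomorphism, the formula

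$$g(t,\Psi_{t_j}(w))=\partial_tF_t(w)-D_j(w)/\tau_j$$

defines an element of $L^p(dt\otimes(\Psi_{t_j})_\#\nu)$ on $(t_j,t_{j+1})$. Lemma A.1 extends the field to this interval so that

$$\partial_t\Psi-\partial_tF=-D_j/\tau_j+R_j,\qquad\|R_j\|_{L^p(dt\otimes\nu)}\le\varepsilon_j. \tag{7}$$

Integrating (7) cancels the previous error and gives $D_{j+1}=\int_{t_j}^{t_{j+1}}R_j\,dt$. By Hölder's inequality, $\|D_{j+1}\|_{L^p(\nu)}\le\tau_j^{1-1/p}\varepsilon_j$.

Since $\tau_{j-1}=2\tau_j$, the $L^p$ norm of the left side of (7) is at most $2\varepsilon_{j-1}+\varepsilon_j$, where $\varepsilon_{-1}=0$. The sum of these bounds is $3\sum_j\varepsilon_j=\varepsilon$.

In particular, for $\nu$-a.e. $w$ the function $\Psi_t(w)-F_t(w)$ has an integrable derivative, and so it has a limit as $t\uparrow1$. This limit is zero because $D_j\to0$ in $L^p(\nu)$. Each piece of the field is compactly supported in its own open time interval, so the field has the stated regularity. ∎

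*Proof of Theorem 5.1.* We encode the whole path in its position at time $1/2$, and then apply Lemma A.2 in both time directions. Put $\delta=\varepsilon/4$.

Approximate $\omega\mapsto\omega_{1/2}$ within $\delta/2$ in $L^p(\eta)$ by a simple function. Let its distinct values be $a_j$, taken on sets $E_j$ of positive measure. Choose smooth probability densities $\nu_j$, compactly supported in disjoint balls centered at the $a_j$ and of radius at most $\delta/2$. Set $\nu=\sum_j\eta(E_j)\nu_j$.

Applying (F1) on each ball gives a Borel map $F:\mathbb R^n\to\Omega$ with $F_\#\nu_j=\eta(\cdot\mid E_j)$ for every $j$. Then

$$F_\#\nu=\eta,\qquad\|F_{1/2}-\mathrm{id}\|_{L^p(\nu)}\le\delta.$$

Define

$$\hat F_t(w)=F_t(w)+(1-|2t-1|)\big(w-F_{1/2}(w)\big).$$

These paths have the same endpoints as $F(w)$. They also satisfy $\hat F_{1/2}(w)=w$ and $\|\partial_t\hat F-\partial_tF\|_{L^p(dt\otimes\nu)}\le2\delta$.

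Apply Lemma A.2 with tolerance $\delta$ to $\hat F$ on $[1/2,1]$ and, after reversing time, on $[0,1/2]$. Both fields vanish near $t=1/2$, so they join into a smooth field $u$ on $(0,1)\times\mathbb R^n$. Let $\Psi_t$ be its flow maps, with $\Psi_{1/2}=\mathrm{id}$. For $\nu$-a.e. $w$, the curve $\Psi(w)$ extends to an element of $\Omega$ with the same endpoints as $F(w)$. Moreover,

$$\|\Psi-F\|_{L^p(\nu;\Omega)}\le4\delta=\varepsilon.$$

Set $\pi_t=(\Psi_t)_\#\nu$ for $t\in[0,1]$. Then $(\pi,u)$ is a flow represented by $\tilde\eta=\Psi_\#\nu$. For $0<t<1$, the density of $\pi_t$ is $(\nu\circ\Psi_t^{-1})|\det D\Psi_t^{-1}|$, so the flow is classical. The required coupling is $(F(w),\Psi(w))$ with $w\sim\nu$. ∎

### A.2 Proof of Theorem 4.1

*Step 1: semicontinuity.* Suppose $\omega^j\to\omega$ in $\Omega$. Every subsequence has a further subsequence whose derivatives converge a.e. and are dominated by an $L^p$ function. The paths themselves converge uniformly. By (H) and the reverse Fatou lemma, $\mathcal J$ is upper semicontinuous. It also satisfies $0\le\mathcal J\le C'(1+\|\cdot\|^p)$.

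*Step 2: nearly optimal pairs.* Let $\ell(w_0,w_1)$ be the affine path from $w_0$ to $w_1$. Let $(\zeta_j)_{j\ge1}$ be dense in $W_0^{1,p}([0,1];\mathbb R^n)$, with $\zeta_1=0$. By Step 1,

$$\mathcal A=\inf_j\mathcal J(\ell+\zeta_j).$$

In particular, $\mathcal A$ is upper semicontinuous and has growth of order at most $p$.

Fix $P$ and $\varepsilon>0$. The functions $\min_{j\le N}\mathcal J(\ell+\zeta_j)$ decrease to $\mathcal A$ and are dominated by $\mathcal J(\ell)\in L^1(P)$. Take $N$ large and select the first minimizing index. This gives a Borel map $\Theta\in L^p(P;\Omega)$ such that $\Theta(w_0,w_1)$ joins $w_0$ to $w_1$ and

$$\int\mathcal J(\Theta)\,dP\le\int\mathcal A\,dP+\varepsilon. \tag{8}$$

*Step 3: realization.* Apply Theorem 5.1 to $\eta=\Theta_\#P$ with tolerances tending to zero. We obtain classical flows $(\pi^j,u^j)$, all with endpoint law $P$, whose representing measures converge to $\eta$ in $\mathcal W_p$. By (2), (F2) and (8),

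$$\limsup_j\mathcal E(\pi^j,u^j)\le\int\mathcal A\,dP+\varepsilon.$$

Together with the lower bound (2), this proves (5).

Taking $P=\gamma\otimes\gamma$ and minimizing over $\gamma$ gives $\mathrm{QOT}_C^\infty=\mathrm{QOT}_S$. The definitions and (2) give

$$\mathrm{QOT}_S\le\mathrm{QOT}_D\le\mathrm{QOT}_C\le\mathrm{QOT}_C^\infty,$$

so these four values coincide. Minimizing (2) and (5) over all $P$ gives the formula for $\mathrm{QOT}_{BB}$. The inequality in (6) follows because tensor squares are among these couplings. ∎

### A.3 Proof of Theorem 4.2

*Step 1: the bound.* Write $\xi=x_1-x_0$ and $\xi'=y_1-y_0$. Dropping $\Phi$ gives a lower bound on $\mathcal A$, and using the affine path gives an upper bound:

$$\tfrac12|\xi|^2+\tfrac12|\xi'|^2\le\mathcal A\le\tfrac12|\xi|^2+\tfrac12|\xi'|^2+\lambda|\xi-\xi'|^2. \tag{9}$$

By (6), the lower bound yields $\mathrm{QOT}_{BB}\ge\mathcal W_2^2(\mu_0,\mu_1)$. Now let $\gamma$ be $\mathcal W_2$-optimal. Under $\gamma\otimes\gamma$, the vectors $\xi$ and $\xi'$ are independent with mean $m_1-m_0$. The upper bound in (9) gives

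$$\mathrm{QOT}_S\le(1+2\lambda)\mathcal W_2^2(\mu_0,\mu_1)-2\lambda|m_1-m_0|^2. \tag{10}$$

The claimed inequalities follow.

For sharpness, use the fusion Lagrangian and identify a line in $\mathbb R^d$ with $\mathbb R$. For $N\ge2$, take

$$\mu_0=\frac1N\sum_{i=1}^N\delta_{2i},\qquad\mu_1=\frac1{2N}\sum_{i=1}^N(\delta_{2i-1}+\delta_{2i+1}).$$

*Step 2: a cheap pair coupling.* Each source pair $(2i,2j)$ has mass $N^{-2}$. Move half of this mass by $(1,1)$ and half by $(-1,-1)$, with two exceptions.

- If $j=1$, half of the mass assigned to $(-1,-1)$ moves by $(1,-1)$ instead.
- If $j=N$, half of the mass assigned to $(1,1)$ moves by $(-1,1)$ instead.

The second coordinate of the target has law $\mu_1$. Conditionally on its value, $i$ is uniform and the first displacement is an independent uniform sign. The target law is therefore $\mu_1\otimes\mu_1$.

The two displacements differ with probability $1/(2N)$. By (6) and (9),

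$$1\le\mathrm{QOT}_{BB}\le1+2\lambda/N. \tag{11}$$

*Step 3: every tensor square is expensive.* Let $K=1+2\lambda$, and fix an integer $R$ with $R^2\ge K$. Jensen's inequality, applied to each term of the action, gives

$$\mathcal A\ge\tfrac12|\xi|^2+\tfrac12|\xi'|^2+\lambda(r_1-r_0)^2.$$

Under any $\gamma\otimes\gamma$, the displacements $\xi,\xi'$ are independent, identically distributed odd integers with mean zero. In particular, $|\xi|\ge1$.

If $\mathbb E\xi^2>K$, the cost exceeds $K$. Otherwise $\mathbb P(|\xi|>R)\le K/R^2$, and the zero mean gives $|\mathbb E[\xi;|\xi|\le R]|\le K/R$. Consequently,

$$\begin{aligned}\mathbb E[(\xi-\xi')^2;|\xi|,|\xi'|\le R]&=2\,\mathbb P(|\xi|\le R)\,\mathbb E[\xi^2;|\xi|\le R]-2\big(\mathbb E[\xi;|\xi|\le R]\big)^2\\&\ge2(1-K/R^2)^2-2K^2/R^2.\end{aligned}$$

When $|\xi|,|\xi'|\le R$ and $r_0\ge2R$, the particles do not reverse their order, so $(r_1-r_0)^2=(\xi-\xi')^2$. The event $r_0<2R$ has probability at most $2R/N$. It contributes at most $8R^3/N$ to the last expectation. In both cases for $\mathbb E\xi^2$, the cost is therefore at least

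$$1+\lambda\Big(2(1-K/R^2)^2-2K^2/R^2-8R^3/N\Big).$$

Let $N\to\infty$ and then $R\to\infty$. With (11) and Step 1, this proves $\mathrm{QOT}_S/\mathrm{QOT}_{BB}\to1+2\lambda$.

*Step 4: smooth densities.* For the fusion Lagrangian, $\sqrt{\mathcal A}$ is a length distance. Gluing couplings and applying Minkowski's inequality shows that $\sqrt{\mathrm{QOT}_{BB}}$ satisfies the triangle inequality. The same holds for $\sqrt{\mathrm{QOT}_S}$: glue the one-particle couplings, then take two independent copies.

By (10), both distances are at most $\sqrt{1+2\lambda}\,\mathcal W_2$. They are thus $\mathcal W_2$-continuous in the marginals. Mollifying the examples above completes the proof. ∎

### A.4 Proof of Theorem 4.3

The next lemma applies to the fusion Lagrangian and to Riemannian Lagrangians. In both cases $\sqrt{\mathcal A}$ is a distance comparable to the Euclidean one. Hence $\mathcal A$ is continuous and has quadratic growth.

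**Lemma A.3.** *If $\mathrm{QOT}_S=\mathrm{QOT}_{BB}$, there is $\gamma\in\Pi(\mu_0,\mu_1)$ such that the support of $\gamma\otimes\gamma$ is $\mathcal A$-cyclically monotone. This $\gamma$ is optimal for the ordinary transport cost $a(x,x')=\mathcal A((x,x),(x',x'))$.*

*Proof.* The set $\Pi(\mu_0,\mu_1)$ is weakly compact and the static objective is weakly lower semicontinuous. So a minimizer $\gamma$ exists. By (6), $\gamma\otimes\gamma$ is then optimal among all pair couplings, and (F3) makes its support cyclically monotone.

That support consists of all $((x,y),(x',y'))$ with $(x,x'),(y,y')\in\operatorname{supp}\gamma$. Restricting to $(y,y')=(x,x')$ shows that $\operatorname{supp}\gamma$ is $a$-cyclically monotone. Apply (F3) again. ∎

*Sufficiency in Theorem 4.3.* Suppose that $T(x)=sx+b$ pushes $\mu_0$ to $\mu_1$. By (4),

$$\mathcal A\ge|c_1-c_0|^2+(4k^2)^{-1}(r_1-r_0)^2,$$

with equality for the coupling induced by $T\times T$. Under any pair coupling, $c_1$ has the law of $sc_0+b$, and $r_1$ has the law of $sr_0$. The maps $c\mapsto sc+b$ and $r\mapsto sr$ are gradients of convex functions, so they are optimal for the quadratic cost. Thus $T\times T$ minimizes both terms at once, and $\mathrm{QOT}_S=\mathrm{QOT}_{BB}$.

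*Necessity.* Assume equality, and take $\gamma$ from Lemma A.3. Note that $0<k<1$.

*Step 1: $\gamma$ is the Brenier coupling.* Here $a(x,x')=|x-x'|^2$, so $\gamma$ is induced by the map $T=\nabla\psi$ of (F4). Choose a measurable set $E$ of full $\mu_0$-measure such that every $x\in E$ satisfies the expansion in (F4), has $(x,Tx)\in\operatorname{supp}\gamma$, and is a Lebesgue density point of $E$. The last property implies that, for every $h\in\mathbb R^d$, the set $E$ contains points $x+\varepsilon h+o(\varepsilon)$ as $\varepsilon\downarrow0$.

Let $x,y\in E$ be distinct. For small $t>0$, take $\xi_t\in\partial\psi(x+t(y-x))$. Monotonicity of $\partial\psi$ gives

$$(Ty-Tx)\cdot(y-x)\ge(\xi_t-Tx)\cdot(y-x)=t\,(y-x)\cdot J_x(y-x)+o(t)>0. \tag{12}$$

Thus $Tx\ne Ty$, and the angle between $x-y$ and $Tx-Ty$ is less than $\pi/2$.

*Step 2: a symmetry condition.* Define

$$H(q,q')=k^{-2}|q||q'|\cos k\alpha,\qquad M(q,q')=\big(\partial_{q_i}\partial_{q_j'}H\big)_{ij},$$

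where $\alpha$ is the angle between $q$ and $q'$. The function $H$ is smooth on $\{q\cdot q'>0\}$, because $\alpha^2$ is smooth there and $\cos k\alpha$ is an entire function of $\alpha^2$. The matrix $M$ is homogeneous of degree zero. We claim that

$$M(x-y,Tx-Ty)\,J_x\quad\text{is symmetric for all distinct }x,y\in E. \tag{13}$$

This is a pointwise form of the classical symmetry condition for optimal maps (see Kim & McCann, 2010). We prove it directly.

Freeze the second particle at $(y,Ty)$, and put $B(\xi,\xi')=\xi\cdot\xi'+H(\xi-y,\xi'-Ty)$. By (4), the cost $\mathcal A((\xi,y),(\xi',Ty))$ equals $-B/2$ plus terms depending on only one of $\xi,\xi'$. Lemma A.3 therefore gives

$$\sum_i\big(B(x_i,Tx_i)-B(x_{i+1},Tx_i)\big)\ge0$$

for every finite cycle $(x_i)$ in $E$.

Choose $x_i=x+\varepsilon h_i+o(\varepsilon)$, so that $Tx_i=Tx+\varepsilon J_xh_i+o(\varepsilon)$. Expand $B$ to second order at $(x,Tx)$. All terms involving only one argument cancel around the cycle. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ leaves

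$$\sum_i(h_i-h_{i+1})\cdot(I+M)J_xh_i\ge0.$$

Apply this to Riemann sums along a smooth loop, in both orientations. It follows that the linear field $h\mapsto(I+M)J_xh$ has zero circulation, so its matrix is symmetric. Since $J_x$ is symmetric, (13) follows.

*Step 3: $J_x$ is scalar.* Fix $x\in E$ and $q\ne0$. Write $J=J_x$ and $q'=Jq$. Taking $y=x-\varepsilon q+o(\varepsilon)$ in (13) shows that $M(q,q')J$ is symmetric. Hence $Mq'=MJq=JM^{\mathsf T}q$. Since $H$ is homogeneous of degree one in each argument, Euler's identity turns this into

$$\nabla_qH=J\,\nabla_{q'}H. \tag{14}$$

Suppose that $\alpha>0$. Positive definiteness of $J$ gives $\alpha<\pi/2$. Direct differentiation yields

$$\nabla_qH=\theta q'+\beta\frac{|q'|}{|q|}q,\qquad\nabla_{q'}H=\theta q+\beta\frac{|q|}{|q'|}q',$$

where

$$\theta=\frac{\sin k\alpha}{k\sin\alpha},\qquad\beta=\frac{\cos k\alpha\sin\alpha-k\sin k\alpha\cos\alpha}{k^2\sin\alpha}\ge\frac{\sin((1-k)\alpha)}{k^2\sin\alpha}>0.$$

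Substituting into (14) gives $J^2q=(|q'|/|q|)^2q$. As $J$ is positive definite, $q$ is then an eigenvector of $J$. This contradicts $\alpha>0$.

So every nonzero $q$ is an eigenvector, and $J_x$ is a positive multiple of the identity.

*Step 4: $T$ preserves directions.* Let $x,y\in E$ be distinct, and put $q=x-y$ and $q'=Tx-Ty$. By (13) and Step 3, $M(q,q')$ is symmetric. Suppose that $\alpha>0$. By (12), $\alpha<\pi/2$.

In the plane spanned by $q$ and $q'$, choose orthonormal frames $(e,f)$ and $(e',f')$ with

$$e=\frac q{|q|},\qquad e'=\frac{q'}{|q'|}=\cos\alpha\,e+\sin\alpha\,f,\qquad f'=-\sin\alpha\,e+\cos\alpha\,f.$$

In polar coordinates on this plane, $H=k^{-2}rr'\cos k(\vartheta'-\vartheta)$. Its mixed derivatives give

$$\begin{pmatrix}e\cdot Me'&e\cdot Mf'\\f\cdot Me'&f\cdot Mf'\end{pmatrix}=\begin{pmatrix}k^{-2}\cos k\alpha&-k^{-1}\sin k\alpha\\k^{-1}\sin k\alpha&\cos k\alpha\end{pmatrix}.$$

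Substitute $e=\cos\alpha\,e'-\sin\alpha\,f'$ and $f=\sin\alpha\,e'+\cos\alpha\,f'$, and use $1+k^{-2}\ge2k^{-1}$. We obtain

$$e\cdot Mf-f\cdot Me=(1+k^{-2})\cos k\alpha\sin\alpha-2k^{-1}\sin k\alpha\cos\alpha\ \ge\ 2k^{-1}\sin((1-k)\alpha)>0.$$

This contradicts the symmetry of $M$. Hence $Tx-Ty$ is a positive multiple of $x-y$ for all distinct $x,y\in E$.

*Step 5: conclusion.* Fix distinct $x_1,x_2\in E$ and write $Tx_2-Tx_1=s(x_2-x_1)$ with $s>0$. For $y\in E$ off the line through $x_1$ and $x_2$, write $Ty-Tx_i=s_i(y-x_i)$. Subtracting these identities gives

$$(s_1-s)(y-x_1)=(s_2-s)(y-x_2).$$

The vectors $y-x_1$ and $y-x_2$ are linearly independent, so $s_1=s$. The excluded line is $\mu_0$-null because $d\ge2$. Therefore $Ty=sy+(Tx_1-sx_1)$ for $\mu_0$-a.e. $y$. ∎

### A.5 Proof of Theorem 4.4

Suppose first that $\mathcal L$ splits as stated. Then $\mathcal A=d_g^2(x_0,x_1)+d_g^2(y_0,y_1)$, where $d_g$ is the Riemannian distance of $g$. By (6), both forms equal twice the OT cost for $d_g^2$.

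Conversely, assume equality for all marginals. Write $G$ in $d\times d$ blocks $G_{ij}$, and set $\bar g(x)=\sum_{i,j}G_{ij}(x,x)$. This matrix field is $C^1$ and uniformly positive definite.

*Step 1: short paths.* Locally uniformly in $w$, as $w'\to w$,

$$\mathcal A(w,w')=(w'-w)^{\mathsf T}G(w)(w'-w)+o(|w'-w|^2). \tag{15}$$

The affine path gives the upper bound. For the lower bound, uniform ellipticity confines nearly minimizing paths to a ball of radius $O(|w'-w|)$ about $w$. On this ball $G\succeq(1-o(1))G(w)$, and Jensen's inequality applies.

*Step 2: test marginals.* Fix $\psi\in C_c^\infty(\mathbb R^d)$ and put $v=\bar g^{-1}\nabla\psi$. With $a$ as in Lemma A.3, let $\Gamma_\varepsilon$ be the set of $(x,x')$ such that $x'$ minimizes $a(x,\cdot)-2\varepsilon\psi$. This set is closed and has nonempty compact sections.

Comparison with $x'=x$ shows that $|x'-x|\le C'\varepsilon$ on $\Gamma_\varepsilon$. By (15), locally uniformly in $(x,h)$,

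$$\varepsilon^{-2}\big[a(x,x+\varepsilon h)-2\varepsilon(\psi(x+\varepsilon h)-\psi(x))\big]\longrightarrow h^{\mathsf T}\bar g(x)h-2\nabla\psi(x)\cdot h.$$

The limit is uniformly convex in $h$, with minimizer $v(x)$. Hence, locally uniformly in $x$,

$$x'=x+\varepsilon v(x)+o(\varepsilon)\qquad\text{for }(x,x')\in\Gamma_\varepsilon. \tag{16}$$

Let $\mu_0$ be a standard Gaussian. Let $\mu_1$ be its image under a Borel selection from $\Gamma_\varepsilon$, for example the lexicographically smallest minimizer. The coupling induced by this selection minimizes $a(x,x')-2\varepsilon\psi(x')$ for each $x$, and $\int\psi\,d\mu_1$ does not depend on the coupling. So every $a$-optimal coupling is supported in $\Gamma_\varepsilon$.

This applies to the coupling $\gamma_\varepsilon$ given by Lemma A.3. The first projection of its support is dense, because $\mu_0$ has full support. It is closed, because the displacements are bounded. Thus $\operatorname{supp}\gamma_\varepsilon$ contains a point above every $x\in\mathbb R^d$.

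*Step 3: zero circulation.* Put $V(x,y)=(v(x),v(y))$. Let $\ell:\mathbb R/\mathbb Z\to\mathbb R^n$ be a smooth loop and let $R>0$. For a large integer $m$, take $\varepsilon=R/m$ and $w_i=\ell(i/m)$.

By Step 2, there are $w_i'$ with $(w_i,w_i')\in\operatorname{supp}(\gamma_\varepsilon\otimes\gamma_\varepsilon)$. By (16), $w_i'=w_i+\varepsilon V(w_i)+o(\varepsilon)$ uniformly in $i$. Cyclical monotonicity and (15) give, as $m\to\infty$,

$$0\le m\sum_{i=1}^m\big(\mathcal A(w_{i+1},w_i')-\mathcal A(w_i,w_i')\big)\longrightarrow\int_0^1\big(\dot\ell^{\mathsf T}G(\ell)\dot\ell-2R\,\dot\ell^{\mathsf T}G(\ell)V(\ell)\big)\,dt.$$

Let $R\to\infty$, and repeat the argument with the loop reversed. The $C^1$ field $GV$ has zero circulation along every smooth loop, so its derivative is symmetric.

*Step 4: splitting.* Fix $\bar x\ne\bar y$, and use functions $\psi$ that vanish near $\bar y$. Near $(\bar x,\bar y)$ we then have $GV=(G_{11}v(x),G_{21}v(x))$. Step 3 yields

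$$D_y\big[G_{11}(x,y)v(x)\big]=\big(D_x[G_{21}(x,y)v(x)]\big)^{\mathsf T}. \tag{17}$$

First take $\psi=\frac12|x-\bar x|^2$ near $\bar x$. Then $v(\bar x)=0$ and $Dv(\bar x)=\bar g(\bar x)^{-1}$, so (17) gives $G_{21}(\bar x,\bar y)=0$. By continuity, $G_{21}$ and $G_{12}=G_{21}^{\mathsf T}$ vanish everywhere.

The right side of (17) is now zero. Since $v(\bar x)$ can be prescribed arbitrarily, $D_yG_{11}=0$ off the diagonal, and hence everywhere by continuity. So $G_{11}(x,y)=g(x)$ for some $g$. Exchange symmetry gives $G_{22}(x,y)=g(y)$. ∎

### A.6 Proof of Theorem 5.2

Every flow with the three stated properties is compatible, with $\gamma=(\mathrm{id},T)_\#\mu_0$. By (2), its action is at least $\mathrm{QOT}_S$.

For the converse we use the known density of couplings induced by maps (Pratelli, 2007; for QOT, Wang & Zhang, 2025, Proposition 2), whose short proof we recall. Fix $\gamma\in\Pi(\mu_0,\mu_1)$, and partition $\mathbb R^d$ into half-open cubes $Q$ of side $h$. By (F1), there is a Borel map $T_h$ that pushes each $\mu_0|_Q$ to $\gamma(Q\times\cdot)$.

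The coupling $\gamma_h=(\mathrm{id},T_h)_\#\mu_0$ agrees with $\gamma$ on every set $Q\times B$ with $B$ Borel. Hence $\gamma_h\in\Pi(\mu_0,\mu_1)$ and $\mathcal W_p(\gamma_h,\gamma)\le\sqrt d\,h$. Section A.2 shows that $\mathcal A$ is upper semicontinuous with growth of order at most $p$. By (F2),

$$\limsup_{h\downarrow0}\int\mathcal A\,d(\gamma_h\otimes\gamma_h)\le\int\mathcal A\,d(\gamma\otimes\gamma).$$

Given $\varepsilon>0$, we can therefore choose $T$ with $T_\#\mu_0=\mu_1$ such that the coupling $P$ induced by $T\times T$ satisfies $\int\mathcal A\,dP\le\mathrm{QOT}_S+\varepsilon$.

Take $\Theta$ as in (8). Apply Lemma A.2 with $a=0$, $\nu=\mu_0\otimes\mu_0$ and

$$F(x,y)=\Theta\big((x,y),(Tx,Ty)\big).$$

The resulting flows have all three properties. As the tolerance tends to zero, their path laws converge to $F_\#\nu$ in $\mathcal W_p$. By (F2), the upper limit of their actions is at most $\mathrm{QOT}_S+2\varepsilon$. ∎
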